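\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}

\begin{document}

\title{\bf A short proof of uniform consistency rates in functional single-index regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Novo, Aneiros and Vieu on kernel and $k$-nearest neighbour ($k$NN) estimation in the functional single-index model. Given the covariates, each direction produces at most $n$ smoothing windows, and one exponential moment bound handles each window. The rates, the ranges of the smoothing parameters and the class of kernels are those of the original theorem. Its moment hypothesis needs a correction: the printed one is weaker than what the original proof uses, and we show that the statement is false under it. We assume an exponential moment, which is necessary among symmetric errors independent of the covariate.
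\end{abstract}

\section{Introduction}

A regression estimator whose parameters are chosen from the data is most easily justified by an error bound that holds for all their values at once. In the functional single-index model (FSIM)
\begin{equation}\label{model}
Y=r(\langle\theta_0,X\rangle)+\varepsilon,\qquad \E(\varepsilon\mid X)=0,
\end{equation}
studied by \citet{fpv} and \citet{ait}, one has to choose both a smoothing parameter and a direction. Here $Y$ is real, $X$ and $\theta_0$ belong to a separable Hilbert space $\mathcal H$, and $r$ is unknown. The main theorem of \citet*{nav}, hereafter NAV, gives almost complete rates for the kernel and $k$NN estimators, uniformly over both choices. It is Theorem 3.3 in the arXiv version, whose numbering we follow.

The proof in NAV uses the empirical process method of \citet{em} and \citet{de}, which was carried over to functional data by \citet{kz} and \citet{kara}. The numerator and the denominator of the estimator are centred separately, and the bandwidths are cut into dyadic blocks. On each block, and for each of the two processes, three results are quoted: a maximal inequality, a localization theorem and a Bernstein inequality for suprema. We know of no later simplification of this proof.

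A more elementary method is familiar for nearest neighbours: condition on the covariates and take a union bound over the possible neighbourhoods. See \citet{kpo}, \citet{jiang} and, closest to our argument, Theorem 2 of \citet{bps}. The last two papers treat equally weighted averages with sub-Gaussian errors. Their count does not suffice for a general kernel, whose weights can change with the bandwidth while the neighbourhood stays the same.

This paper proves the whole theorem by the second method. We fix the set of observations in the window and then take the supremum of their weighted errors over all bandwidths. This supremum involves only the observations in the window, so it needs neither localization nor bandwidth blocks. One bound on its exponential moment replaces both the maximal inequality and the Bernstein inequality. The denominator is bounded by a binomial count, and the bias is bounded term by term. The proof uses the inequalities of Markov, Jensen and H\"older, and it quotes no result on empirical processes.

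Section \ref{sec-model} defines the estimators. Section \ref{sec-results} states the theorem and explains why its printed moment hypothesis must be corrected. Section \ref{sec-data} records the consequence for data-driven parameters. All proofs are in the Appendix, where Sections \ref{app-aux}--\ref{app-b} contain the complete proof of the theorem.

\section{The functional single-index model}\label{sec-model}

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, with errors $\varepsilon_i$, and fix $x\in\mathcal H$. Write $r_{\theta_0}(z)=r(\langle\theta_0,z\rangle)$ and $d_\theta(z,z')=|\langle\theta,z-z'\rangle|$. For a Borel kernel $K$, the kernel and $k$NN estimators are
\[
\hat r_{h,\theta}(x)=\frac{\sum_{i=1}^n Y_iK(d_\theta(X_i,x)/h)}{\sum_{i=1}^n K(d_\theta(X_i,x)/h)},
\qquad
\hat r^*_{k,\theta}(x)=\hat r_{H_{k,x,\theta},\theta}(x),
\]
where $H_{k,x,\theta}$ is the $k$th smallest of the distances $d_\theta(X_i,x)$. The value assigned to $0/0$ will not matter.

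\section{Asymptotic results}\label{sec-results}

\subsection{General notation}

Let $\Theta_n\subset\mathcal H$ be the set of candidate directions, and put
\[
\phi_{x,\theta}(h)=\Pp(d_\theta(X,x)\le h),\qquad
\mathcal K_n=\{z\mapsto K(d_\theta(z,x)/h):h>0,\ \theta\in\Theta_n\}.
\]
Let $F_n$ be the minimal envelope of $\mathcal K_n$. For a probability measure $Q$ on $\mathcal H$ with $\|F_n\|_{Q,2}>0$, let $\mathcal N_n(\eta,Q)$ be the least number of $L_2(Q)$-balls of radius $\eta\|F_n\|_{Q,2}$ that cover $\mathcal K_n$.

The relation $Z_n=O(v_n)+O_{a.co.}(u_n)$ means that $\sum_n\Pp(|Z_n|>C(v_n+u_n))<\infty$ for some constant $C$. The probability space is taken complete, so that suprema over $h$ of Borel functions of $h$ and the data are measurable.

\subsection{Assumptions}\label{sec-assumptions}

Conditions that involve $n$ are required for all large $n$, and all constants are positive and finite.

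\begin{description}
\item[\textit{About the model.}] For $z,z'$ in a fixed $d_{\theta_0}$-neighbourhood of $x$,
\begin{equation}\label{holder}
|r_{\theta_0}(z)-r_{\theta_0}(z')|\le C_1d_{\theta_0}(z,z')^{\beta_0}.
\end{equation}
For some $c>0$,
\begin{equation}\label{moment}
\E(e^{c|\varepsilon|}\mid X)\le C_2\quad\text{a.s.}
\end{equation}

\item[\textit{About the kernel.}] The class $\mathcal K_n$ is pointwise measurable, and
\begin{gather}
C_3 1_{(0,1/2)}\le K\le C_4 1_{(0,1/2)},\label{kernel}\\
J_n:=\sup_Q\int_0^1\sqrt{1+\log\mathcal N_n(\eta,Q)}\,d\eta<\infty.\label{entropy}
\end{gather}

\item[\textit{About the directions and the covariate.}]
\begin{equation}\label{directions}
\operatorname{card}(\Theta_n)\le n^\alpha,\qquad
\max_{\theta\in\Theta_n}\|\theta-\theta_0\|\le C_5b_n,\qquad \|X\|\le C_6.
\end{equation}

\item[\textit{About the small-ball probability.}] There are a positive function $f$ and sequences $0<a_n\le b_n$ such that, for all $\theta\in\Theta_n$,
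\begin{equation}\label{ball}
C_7f(h)\le\phi_{x,\theta}(h)\le C_8f(h)\quad(h>0),\qquad
C_9\le\frac{f(h/2)}{f(h)}\le C_{10}\quad(a_n\le h\le b_n).
\end{equation}

\item[\textit{About the bandwidths.}]
\begin{equation}\label{band}
b_n\to0,\qquad \frac{\log n}{n\min\{a_n,f(a_n)\}}\to0.
\end{equation}

\item[\textit{About the numbers of neighbours.}] There are integers $1\le k_{1,n}\le k_{2,n}\le n$, numbers $\rho_n\in(0,1)$ and constants $\lambda\le\delta$ such that the sequences above are
\begin{equation}\label{ab}
a_n=\lambda f^{-1}\Big(\frac{\rho_nk_{1,n}}{n}\Big),\qquad
b_n=\delta f^{-1}\Big(\frac{k_{2,n}}{\rho_nn}\Big),
\end{equation}
and, for all $\theta\in\Theta_n$,
\begin{gather}
a_n\le\phi_{x,\theta}^{-1}\Big(\frac{\rho_nk_{1,n}}{n}\Big),\qquad
\phi_{x,\theta}^{-1}\Big(\frac{k_{2,n}}{\rho_nn}\Big)\le b_n,\label{quantile}\\
\min\Big\{\frac{1-\rho_n}{4},\frac{(1-\rho_n)^2}{4\rho_n}\Big\}\frac{k_{1,n}}{\log n}>\alpha+2.\label{rho}
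\end{gather}
\end{description}

Apart from (\ref{moment}), these are the assumptions of NAV. Two conventions that their proof uses should be made explicit. First, $d_\theta(X,x)$ has no atoms for $\theta\in\Theta_n$, and $\phi_{x,\theta}^{-1}(p)$ denotes a solution of $\phi_{x,\theta}(h)=p$. NAV rely on this to define $H_{k,x,\theta}$ and, in their Corollary A.6, to identify $\Pp(0<d_\theta(X,x)<h/2)$ with $\phi_{x,\theta}(h/2)$. Without it one could take $X=x$ and $f=1$, and the kernel estimator would always be $0/0$. Second, in the $k$NN statement, the sequences in (\ref{directions}) and (\ref{ball}) are those of (\ref{ab}). With this choice, (\ref{band}) is exactly their pair of limit conditions on $k_{1,n}$ and $k_{2,n}$.

In place of (\ref{moment}), NAV print the condition
\begin{equation}\label{printed}
\E(|Y|^m\mid X)\le C\quad\text{a.s., for some }m\ge2.
\end{equation}
However, the proof of their Lemma A.8 bounds the moments of every order $p$ by a multiple of $C^p$, as for a bounded response, in order to apply a Bernstein inequality. Condition (\ref{moment}) covers that case. More generally, it follows from Bernstein's condition $\E(|Y|^p\mid X)\le p!\,C^p$ for all $p\ge2$, by expanding the exponential and using $\E(|\varepsilon|^p\mid X)\le2^p\E(|Y|^p\mid X)$.

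\subsection{Main results}

\begin{theorem}[Theorem 3.3 of NAV, with moment hypothesis (\ref{moment})]\label{main}
Assume (\ref{holder})--(\ref{band}).
\begin{itemize}
\item[(a)] The kernel estimator satisfies
\[
\sup_{\theta\in\Theta_n}\sup_{a_n\le h\le b_n}|\hat r_{h,\theta}(x)-r_{\theta_0}(x)|
=O\big(b_n^{\beta_0}\big)+O_{a.co.}\left(\sqrt{\frac{\log n}{nf(a_n)}}\right).
\]
\item[(b)] If (\ref{ab})--(\ref{rho}) also hold, the $k$NN estimator satisfies
\begin{multline*}
\sup_{\theta\in\Theta_n}\sup_{k_{1,n}\le k\le k_{2,n}}|\hat r^*_{k,\theta}(x)-r_{\theta_0}(x)|\\
=O\left(f^{-1}\Big(\frac{k_{2,n}}{\rho_nn}\Big)^{\beta_0}\right)
+O_{a.co.}\left(\sqrt{\frac{\log n}{nf(\lambda f^{-1}(\rho_nk_{1,n}/n))}}\right).
\end{multline*}
\end{itemize}
\end{theorem}

The next two results concern the printed hypothesis (\ref{printed}). Neither is used to prove Theorem \ref{main}. The first shows that the correction is unavoidable.

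\begin{proposition}\label{necessary}
Take any symmetric integrable law for $\varepsilon$ such that $\E e^{c|\varepsilon|}=\infty$ for all $c>0$. There is an FSIM with bounded regression function and with this error, independent of $X$, in which all the assumptions of Theorem \ref{main} except (\ref{moment}) hold and both conclusions fail. In particular, the law $\Pp(|\varepsilon|>t)=e^{-\sqrt t}$ shows that (\ref{printed}) is insufficient, whatever the value of $m$.
\end{proposition}

The second shows that (\ref{printed}) does suffice when the windows are large enough.

\begin{proposition}\label{finite}
Theorem \ref{main} remains true with (\ref{printed}) in place of (\ref{moment}) if
\[
\sum_n n\Big(\frac{\log n}{nf(a_n)}\Big)^{m/2}<\infty.
\]
\end{proposition}

\begin{remark}
The proof uses (\ref{entropy}) for a single value of $n$, so $J_n$ need not be bounded. It does not use the upper bounds in (\ref{ball}) or the condition $\log n/(na_n)\to0$. It needs the lower bound on $f(h/2)/f(h)$ only at $h=a_n$.
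\end{remark}

\section{Data-driven parameter selection}\label{sec-data}

As in Section 4 of NAV, the rates pass at once to any statistics $\hat\theta\in\Theta_n$, $\hat h\in[a_n,b_n]$ and $\hat k\in\{k_{1,n},\dots,k_{2,n}\}$, including those chosen by cross-validation. For example, if $f(h)=h$ near zero and $\rho_n$ is constant, Theorem \ref{main}(b) gives
\[
|\hat r^*_{\hat k,\hat\theta}(x)-r_{\theta_0}(x)|
=O\big((k_{2,n}/n)^{\beta_0}\big)+O_{a.co.}\Big(\sqrt{\log n/k_{1,n}}\Big).
\]
When $k_{1,n}$ and $k_{2,n}$ are of order $(n^{2\beta_0}\log n)^{1/(2\beta_0+1)}$, this is the one-dimensional rate $(\log n/n)^{\beta_0/(2\beta_0+1)}$. By Proposition \ref{finite}, a moment of order $m>4+2/\beta_0$ is enough for that choice.

\appendix
\section{Appendix: Proofs}

Dividing $K$ by $C_4$ changes neither the estimators nor $J_n$, so we assume $0\le K\le1$. Throughout, $n$ is large, and $C$ is a deterministic constant, independent of $n$, $h$ and $\theta$, whose value may change.

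\subsection{Two auxiliary results}\label{app-aux}

The first lemma is Chernoff's classical bound.

\begin{lemma}\label{binomial}
Let $B$ be binomial with mean $\mu>0$, and let $k>0$. Then $\Pp(B\ge k)$ when $k\ge\mu$, and $\Pp(B\le k)$ when $k\le\mu$, are at most $\exp\{-(k-\mu)^2/(2\max\{k,\mu\})\}$.
\end{lemma}

\begin{proof}
Put $z=k/\mu$. In either case the event implies $z^{B-k}\ge1$, and
\[
\E z^{B-k}\le z^{-k}e^{\mu(z-1)}=\exp\Big(-\int_\mu^k\frac{k-t}{t}\,dt\Big)
\le\exp\Big(-\frac{(k-\mu)^2}{2\max\{k,\mu\}}\Big).\qedhere
\]
\end{proof}

The second lemma combines two standard devices, symmetrization and the chaining of \citet{dudley}; see \citet[Chapters 2.2--2.5]{vw}. We chain the exponential moment itself, as \citet{gs} do, which makes a separate concentration inequality unnecessary.

\begin{lemma}\label{mgf}
Under (\ref{kernel}) and (\ref{entropy}) there is a constant $A$ such that, for all $N\ge1$, all $d_1,\dots,d_N>0$ and all independent centred random variables $\xi_1,\dots,\xi_N$,
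\[
\E\exp\Big(\sup_{h>0}\Big|\sum_{i=1}^NK(d_i/h)\xi_i\Big|\Big)
\le\exp\Big(A+A\sum_{i=1}^N\E\big(\xi_i^2e^{A|\xi_i|}\big)\Big).
\]
\end{lemma}

\begin{proof}
Fix one $n_0$ with $J:=J_{n_0}<\infty$ and one $\theta\in\Theta_{n_0}$. Then $J\ge1$, and $\theta\ne0$ because $d_\theta(X,x)$ has no atoms. For $y\in\mathbb R^N$, with Euclidean norm $|y|$, put
\[
S(y)=\sup_{h>0}\Big|\sum_iK(d_i/h)y_i\Big|.
\]
This is a seminorm, and $S(y)\le\sum_i|y_i|$. Let $\sigma_1,\dots,\sigma_N$ be independent uniform signs, independent of everything else, and write $\sigma y=(\sigma_iy_i)_i$.

\smallskip
\emph{Random signs.} Fix $y\ne0$. The points $z_i=x+d_i\theta/\|\theta\|^2$ satisfy $d_\theta(z_i,x)=d_i$. Put
\[
Q=|y|^{-2}\sum_iy_i^2\delta_{z_i},\qquad N_j=\mathcal N_{n_0}(2^{-j},Q),\qquad L_j=\sqrt{1+\log N_j}\qquad(j\ge1).
\]
Covering numbers are monotone in the radius, so $\sum_j2^{-j}L_j\le2J$. The map $g\mapsto(y_ig(z_i))_i$ multiplies $L_2(Q)$-distances by $|y|$, and $F_{n_0}\le1$. Hence there is a set $V_j\subset\mathbb R^N$ of at most $N_j$ points such that every vector $(y_iK(d_i/h))_i$ is within $2^{-j}|y|$ of $V_j$. For $j=0$, the set $V_0=\{0\}$ has this approximation property.

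Let $W_j$ consist of the vectors $\pm(v-v')$ with $v\in V_j$, $v'\in V_{j-1}$ and $|v-v'|\le3\cdot2^{-j}|y|$. It has at most $2N_j^2\le e^{2L_j^2}$ elements. Telescoping the successive approximations gives
\[
S(\sigma y)\le\sum_{j\ge1}M_j,\qquad M_j:=\max_{w\in W_j}\sum_i\sigma_iw_i\ge0.
\]
Take $p_j=2^jL_j$, so that $\sum_j1/p_j\le1$. Since $\cosh t\le e^{t^2/2}$,
\[
\E e^{p_jM_j}\le\sum_{w\in W_j}e^{p_j^2|w|^2/2}\le\exp\big\{L_j^2\big(2+\tfrac92|y|^2\big)\big\}.
\]
H\"older's inequality and monotone convergence now give
\[
\log\E e^{S(\sigma y)}\le\sum_{j\ge1}\frac{1}{p_j}\log\E e^{p_jM_j}
\le\big(2+\tfrac92|y|^2\big)\sum_{j\ge1}2^{-j}L_j\le4J+9J|y|^2.
\]
The resulting bound also holds for $y=0$. Apply it to the coordinates with $|y_i|\le1$, and bound the contribution of each other coordinate by $|y_i|$. This yields, for every $y$,
\begin{equation}\label{signs}
\E e^{S(\sigma y)}\le\exp\Big(4J+9J\sum_i\min\{y_i^2,|y_i|\}\Big).
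\end{equation}

\emph{General variables.} Let $\xi'$ be an independent copy of $\xi=(\xi_i)_i$, and put $A=36J$. Use, in turn, Jensen's inequality, the symmetry of the variables $\xi_i-\xi_i'$, convexity, and (\ref{signs}) conditionally on $\xi$:
\[
\E e^{S(\xi)}\le\E e^{S(\xi-\xi')}=\E e^{S(\sigma\xi-\sigma\xi')}\le\E e^{S(2\sigma\xi)}
\le e^A\prod_i\E e^{A\min\{\xi_i^2,|\xi_i|\}}.
\]
Since $e^t\le1+te^t$, the $i$th factor is at most $1+A\E(\xi_i^2e^{A|\xi_i|})\le\exp\{A\E(\xi_i^2e^{A|\xi_i|})\}$.
\end{proof}

\subsection{Proof of Theorem \ref{main}(a)}\label{app-a}

Put $u_n=\sqrt{\log n/(nf(a_n))}$, which tends to zero by (\ref{band}). Call
\[
I(h,\theta)=\{i\le n:0<d_\theta(X_i,x)<h/2\}
\]
a \emph{window}. By (\ref{kernel}), the kernel weights vanish outside the window and are at least $C_3$ inside it. So, whenever $I=I(h,\theta)$ is nonempty,
\begin{equation}\label{split}
|\hat r_{h,\theta}(x)-r_{\theta_0}(x)|\le\max_{i\in I}|r_{\theta_0}(X_i)-r_{\theta_0}(x)|+\frac{S_{I,\theta}}{C_3|I|},
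\end{equation}
where
\[
S_{I,\theta}=\sup_{t>0}\Big|\sum_{i\in I}K(d_\theta(X_i,x)/t)\,\varepsilon_i\Big|.
\]
The set $I$ stays fixed in this supremum. We bound the three ingredients of (\ref{split}), simultaneously for all $\theta\in\Theta_n$ and $h\in[a_n,b_n]$.

\smallskip
\emph{The bias.} For $i\in I(h,\theta)$, (\ref{directions}) gives
\[
d_{\theta_0}(X_i,x)\le d_\theta(X_i,x)+\|\theta-\theta_0\|\,\|X_i-x\|\le\big(\tfrac12+C_5(C_6+\|x\|)\big)b_n.
\]
As $b_n\to0$, (\ref{holder}) applies, and the maximum in (\ref{split}) is at most $Cb_n^{\beta_0}$.

\smallskip
\emph{The size of the windows.} Each window contains $I(a_n,\theta)$. The size of the latter is binomial with mean $\mu=n\phi_{x,\theta}(a_n/2)\ge C_7C_9u_n^{-2}\log n$, by (\ref{ball}). By Lemma \ref{binomial}, the probability that this size is at most $\mu/2$ does not exceed $e^{-\mu/8}\le n^{-\alpha-2}$. Thus, with probability at least $1-n^{-2}$, all the windows satisfy
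\begin{equation}\label{size}
|I|\ge\tfrac12C_7C_9\,u_n^{-2}\log n.
\end{equation}

\emph{The noise.} Condition on $X_1,\dots,X_n$. The windows are now fixed, and the errors are independent and centred. Once $Au_n\le c/2$, (\ref{moment}) gives
\begin{equation}\label{used}
\E\big(\varepsilon_i^2e^{Au_n|\varepsilon_i|}\mid X_i\big)\le C.
\end{equation}
Lemma \ref{mgf}, applied to $\xi_i=u_n\varepsilon_i$ for $i\in I$, bounds the conditional mean of $e^{u_nS_{I,\theta}}$ by $\exp(A+Cu_n^2|I|)$. By Markov's inequality,
\begin{equation}\label{noise}
u_nS_{I,\theta}\le A+Cu_n^2|I|+(\alpha+3)\log n
\end{equation}
except with conditional probability at most $n^{-\alpha-3}$. For each $\theta$ the windows are nested subsets of $\{1,\dots,n\}$, so there are at most $n^{\alpha+1}$ pairs $(I,\theta)$ with $I$ nonempty. Hence (\ref{noise}) holds for all of them with probability at least $1-n^{-2}$, conditionally and therefore unconditionally.

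\smallskip
Dividing (\ref{noise}) by $u_n|I|$ and using (\ref{size}) gives $S_{I,\theta}/|I|\le Cu_n$. By (\ref{split}), the supremum in part (a) is at most $C(b_n^{\beta_0}+u_n)$ with probability at least $1-2n^{-2}$. \qed

\subsection{Proof of Theorem \ref{main}(b)}\label{app-b}

As in \citet{kara} and NAV, it is enough to place the random bandwidths in $[a_n,b_n]$. Fix $\theta\in\Theta_n$. Let $B_1$ and $B_2$ count the distances $d_\theta(X_i,x)$ that do not exceed the first and the second quantile in (\ref{quantile}), respectively. They are binomial, with means $\rho_nk_{1,n}$ and $k_{2,n}/\rho_n$. If $B_1<k_{1,n}$ and $B_2>k_{2,n}$, then
\begin{equation}\label{radius}
a_n\le H_{k,x,\theta}\le b_n\qquad\text{for all }k_{1,n}\le k\le k_{2,n}.
\end{equation}
The minimum in (\ref{rho}) equals $(1-\rho_n)^2/(4\max\{\rho_n,1-\rho_n\})$, which is at most $(1-\rho_n)^2/2$. So Lemma \ref{binomial} and (\ref{rho}) give
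\[
\Pp(B_1\ge k_{1,n})+\Pp(B_2\le k_{2,n})\le2e^{-(1-\rho_n)^2k_{1,n}/2}\le2n^{-\alpha-2}.
\]
With probability at least $1-2n^{-2}$, therefore, (\ref{radius}) holds for every $\theta\in\Theta_n$. On that event the supremum in (b) is at most the supremum in (a). Substituting (\ref{ab}) into the rate in (a) completes the proof. \qed

\subsection{Proof of Proposition \ref{necessary}}

For every integer $j\ge1$ we have $\E e^{|\varepsilon|/j}=\infty$, and so $\sum_n\Pp(|\varepsilon|>j\log n)=\infty$. Cut the positive integers into consecutive finite blocks such that the $j$th block contributes at least $1$ to the $j$th of these series. On the $j$th block put $k_n=\lfloor\min\{j,\log n\}\log n\rfloor$. Then
\begin{equation}\label{diverge}
k_n/\log n\to\infty,\qquad k_n/n\to0,\qquad\sum_n\Pp(|\varepsilon|>k_n)=\infty.
\end{equation}

Let $e_1,e_2\in\mathcal H$ be orthonormal, and let $U$ be uniform on $(0,1)$ and independent of $\varepsilon$. Take
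\begin{gather*}
X=Ue_1,\quad x=0,\quad\theta_0=e_1,\quad r(u)=u,\quad K=1_{(0,1/2)},\quad f(h)=\min\{h,1\},\\
k_{1,n}=k_{2,n}=k_n,\quad\rho_n=\tfrac12,\quad\alpha=\lambda=\delta=1,\quad a_n=\frac{k_n}{2n},\quad b_n=\frac{2k_n}{n},\\
\Theta_n=\{e_1+(l/n)b_ne_2:1\le l\le n\}.
\end{gather*}
For every $\theta\in\Theta_n$ we have $d_\theta(X,x)=U$ and $\phi_{x,\theta}=f$. The members of $\mathcal K_n$ are indicators of sets formed from four half-planes in the coordinates along $e_1,e_2$. These sets lie in one Vapnik--Chervonenkis class, so (\ref{entropy}) holds, even with $J_n$ bounded \citep[Lemma 2.6.17 and Theorem 2.6.7]{vw}. Approximating $h$ from below by rationals gives pointwise measurability. The other assumptions, except (\ref{moment}), are immediate from the definitions and (\ref{diverge}).

Fix $\theta\in\Theta_n$. Given $H_{k_n,x,\theta}$, the $k_n-1$ smaller distances are distributed as a uniform sample on $(0,H_{k_n,x,\theta})$. The window $I$ of the $k$NN estimator thus has fewer than $k_n$ elements, and it is nonempty with probability $1-2^{1-k_n}\ge1/2$. Condition on covariates for which it is nonempty, and let $i=\min I$. The estimator is $(R+\varepsilon_i)/|I|$, with $R$ independent of $\varepsilon_i$. Since $\max\{|R+\varepsilon_i|,|R-\varepsilon_i|\}\ge|\varepsilon_i|$ and $r_{\theta_0}(x)=0$, the symmetry of $\varepsilon_i$ gives
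\[
\Pp\big(|\hat r^*_{k_n,\theta}(x)-r_{\theta_0}(x)|>1\big)\ge\tfrac14\Pp(|\varepsilon|>k_n).
\]
These probabilities are not summable, whereas the rates in (b) tend to zero. Hence (b) fails. Section \ref{app-b} derives (b) from (a) without any moment condition, so (a) fails too. \qed

\subsection{Proof of Proposition \ref{finite}}

By (\ref{printed}), $\E(|\varepsilon|^m\mid X)$ and $\E(\varepsilon^2\mid X)$ are bounded. Put
\[
\tilde\varepsilon_i=\varepsilon_i1_{\{|\varepsilon_i|\le1/u_n\}}-\E\big(\varepsilon_i1_{\{|\varepsilon_i|\le1/u_n\}}\mid X_i\big).
\]
The event $\max_{i\le n}|\varepsilon_i|>1/u_n$ has probability at most $Cnu_n^m$, which is summable by assumption. Outside this event, for every $i\le n$,
\[
|\varepsilon_i-\tilde\varepsilon_i|=\big|\E\big(\varepsilon_i1_{\{|\varepsilon_i|>1/u_n\}}\mid X_i\big)\big|\le u_n\E(\varepsilon_i^2\mid X_i)\le Cu_n.
\]
Replacing each $\varepsilon_i$ by $\tilde\varepsilon_i$ then changes every weighted average by at most $Cu_n$. Given the covariates, the $\tilde\varepsilon_i$ are independent and centred. They have bounded conditional variances and satisfy $u_n|\tilde\varepsilon_i|\le2$, so (\ref{used}) holds for them. That was the only use of (\ref{moment}), and Sections \ref{app-a} and \ref{app-b} apply unchanged. \qed

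\end{document}
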